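# Maximizing Recurring Influence in the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence maximization asks for at most $k$ seeds that activate as many of the $n$ vertices of a network as possible. Ohsaka, Yamaguchi, Kakimura, and Kawarabayashi obtained a $(1-1/e-\epsilon)$-approximation when the power of every edge decays with time, and they raised the case in which it may recur. We study this case for their linear threshold model. Edge weights are arbitrary functions of time, and the peak weights entering each vertex sum to at most one. We prove that the problem is NP-hard to approximate within any fixed power of $\log n$. Under the randomized Exponential Time Hypothesis (ETH), polynomial time cannot achieve the ratio $n^{c\log\log\log n/\log\log n}$, for some constant $c>0$. Both bounds hold for acyclic graphs with unit delays in which each edge has a constant weight outside one interval of time. Conversely, we give a randomized $n^\epsilon$-approximation in quasi-polynomial time for every fixed $\epsilon>0$. In subexponential time our bounds meet: under randomized ETH, the best ratio achievable in time $2^{O(n^{1/L})}$ is $(\log n)^{\Theta(L)}$ for every sufficiently large constant $L$.

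## 1 Introduction

The *influence maximization problem* [15] asks for a small set of seeds whose activation spreads widely through a social network. In the classical *independent cascade (IC)* and *linear threshold (LT)* models, the expected spread is monotone and submodular, so the greedy algorithm comes within a constant factor of the optimum.

Ohsaka et al. [18] introduced *time-varying (TV)* versions of both models. In them, influence crosses an edge with a delay, and its power depends on the time since the cascade began. They showed that the greedy guarantee survives whenever this power is nonincreasing. Real cascades, however, often die down and return [9]. Ohsaka et al. gave a TV-IC example in which increasing probabilities destroy submodularity, and they left influence maximization for recurring cascades as a future direction. In this paper, we ask how much of their guarantee can be extended to that setting.

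*Recurrence in the TV-IC Model.* Here almost nothing can be extended. An edge that accepts only late arrivals acts as a negation, and a short reduction rules out the ratio $n^{1-\epsilon}$ unless P = NP (Example 3).

*Recurrence in the TV-LT Model.* Here the same reduction fails. The spread is subadditive, which already gives the ratio $O(\sqrt n)$ (Sect. 3.3). The question is then whether the right ratio is constant, polylogarithmic, or polynomial. We show that it depends on the running time, and we determine this dependence over a wide range.

### 1.1 Contributions

Our results concern the TV-LT model with at most $k$ seeds and peak incoming weights summing to at most one. Approximation ratios are written as numbers at least one.

- **Lower bound (Sect. 4):** Every polylogarithmic ratio is NP-hard. Under randomized ETH, time $2^{O(Q)}$ does not suffice for the ratio $n^{c\log\log Q/\log Q}$. Here $c>0$ is an absolute constant, and $Q=Q(n)$ is any regularly growing function between $\log n$ and $n^c$.
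- **Algorithm (Sect. 5):** For every integer $1\le L\le\log n$, a randomized algorithm achieves the ratio $(\log n)^{O(L)}$ in time $2^{O(Ln^{1/L}\log^3n)}$. In particular, no ratio $n^\epsilon$ is NP-hard unless NP has randomized quasi-polynomial-time algorithms. This separates the TV-LT model from the TV-IC model.
- **Matching trade-off (Sect. 5.1):** If in addition $Q\ge2^{(\log n)^\epsilon}$ for a fixed $\epsilon>0$, then the best ratio in time $2^{O(Q)}$ is $n^{\Theta(\log\log n/\log Q)}$ under randomized ETH.

## 2 Related Work

Kempe et al. [15] introduced the live-edge description of the LT model, which we adapt in Lemma 1. The static LT problem is APX-hard even on acyclic graphs [17]. Polynomial hardness is known for nonsubmodular threshold functions [20], whereas our vertices add their inputs linearly. Gayraud et al. [12] studied diffusion on a sequence of graph snapshots and identified models that lose submodularity. In their LT models, an edge can act in many snapshots rather than at a single arrival time. We know of no published algorithm or superconstant lower bound for the TV-LT model with recurrence.

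Lemma 1 turns our problem into that of maximizing a reward collected when a Markov chain first meets the chosen set. Such problems arise in assortment optimization. If the reward depends only on the state that is met, the unconstrained problem is solvable in polynomial time [8], and the cardinality-constrained problem has a constant ratio [10]. If the chain is replaced by arbitrary preference lists, the problem is as hard as independent set [4]. Our problem lies between these: the walk is Markovian, but its reward depends on the whole path.

Our lower bound borrows from [4] the idea of placing the neighbors of a vertex in front of it. It combines this idea with derandomized graph products [2] and with recursive substitution as in [11]. Our algorithm uses the classical last-exit decomposition of hitting probabilities (see, e.g., [7]) and sparsification by sampling [3]. Its enumeration of shrinking supersets follows the container method [16], and its choice between enumeration and decomposition resembles [5].

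## 3 TV-LT Model with Recurrence

### 3.1 Model Definition

Let $G=(V,E)$ be a directed graph with $n$ vertices. Each edge $e$ has an independent, positive random length $d_e$, a *cap* $w_e>0$, and a weight function $q_e:\mathbb R_+\to[0,w_e]$. We require

$$\sum_{e\text{ entering }v}w_e\le1\qquad\text{for all }v\in V.$$

Thus the total influence received by a vertex is at most one, whatever the arrival times are.

Each vertex draws an independent uniform threshold from $[0,1]$. The seeds become active at time $0$. When $u$ becomes active at time $t$, the edge $e=(u,v)$ delivers the amount $q_e(t+d_e)$ to $v$ at time $t+d_e$. A vertex becomes active when the total delivered to it exceeds its threshold. Let $\sigma(A)$ be the expected number of vertices activated by the seed set $A$, and let $\mathrm{OPT}=\max_{|A|\le k}\sigma(A)$.

We assume that the caps are given as rationals, and that lengths can be sampled and weights evaluated in polynomial time. Running times omit a factor polynomial in the input size. Logarithms are binary, and $n$ is sufficiently large. *Randomized ETH* (cf. [14]) states that 3-SAT on $M$ variables has no bounded-error algorithm running in time $2^{o(M)}$.

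### 3.2 Examples

**Example 1 (Decay).** If every $q_e$ is nonincreasing and $w_e=q_e(0)$, we recover the TV-LT model of [18].

**Example 2 (Single outages).** Let all lengths be one. Give each edge a possibly empty interval $J_e$, its *outage*, and set $q_e(t)=0$ for $t\in J_e$ and $q_e(t)=w_e$ otherwise. Our lower bound uses only such instances.

**Example 3 (Recurrence in the TV-IC model).** In this model, an attempt that arrives through $e$ at time $t$ succeeds with probability $p_e(t)$. Take a set cover instance. Create a vertex for each set and each element, a clock, a hub, and $W$ leaves. Add the following edges.

| From | To | Length | $p_e(t)$ |
|---|---|---|---|
| set | its elements | 1 | $1$ |
| clock | each element | 2 | $1$ |
| each element | hub | 1 | $\mathbf 1[t\ge3]$ |
| clock | hub | 4 | $1$ |
| hub | each leaf | 1 | $\mathbf 1[t\ge5]$ |

The hub activates the leaves exactly when the clock is a seed, the hub is not, and every element is a seed or lies in a seeded set. With $k+1$ seeds, this is possible if and only if $k$ sets form a cover. Taking $W$ polynomially large shows that the ratio $n^{1-\epsilon}$ is NP-hard.

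### 3.3 The Influence Spread as a Reward on Walks

The *reverse walk* $X_0,X_1,\dots$ starts at a uniformly random vertex. From $v$ it moves to $u$ with probability $w_{uv}$, and it stops with the remaining probability. For a finite walk $(x_0,\dots,x_i)$ without repeated vertices, define

$$g_0(x_0,\dots,x_i)=\mathbb E\prod_e\frac{q_e(t_e)}{w_e}.$$

Here $e$ ranges over the edges of the directed path from $x_i$ to $x_0$, and $t_e$ is the length of this path up to and including $e$. Set $g_0=0$ on walks with a repeated vertex.

A *reward* is a function $g$ on finite walks with $0\le g\le g_0$. For $a\in A$, let

$$\mathrm{val}_g(a\mid A)=\sum_{i\ge0}\mathbb E\big[g(X_0,\dots,X_i)\,\mathbf 1[X_i=a,\ X_0,\dots,X_{i-1}\notin A]\big].$$

**Lemma 1.** *We have $\sigma(A)=n\sum_{a\in A}\mathrm{val}_{g_0}(a\mid A)$. The summands for $X_0=z$ give the activation probability of $z$.*

*Proof.* Fix the lengths, and consider a second process. Each vertex $v$ selects at most one incoming edge, choosing $e$ with probability $w_e$, and draws a uniform $\xi_v\in[0,1]$. An arrival through $e$ at time $t$ activates $v$ if $e$ is selected and $\xi_v\le q_e(t)/w_e$.

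Handle the arrivals chronologically, breaking ties in a fixed order. Suppose that an amount $q$ arrives at an inactive vertex that has so far received $y$. In both processes, its conditional activation probability is $q/(1-y)$. In the first, this holds because the threshold is conditionally uniform on $[y,1]$. In the second, it holds because the success events of different incoming edges are disjoint. Hence the processes have the same law.

In the second process, $z$ is activated exactly when the selected edges lead back from $z$ to a first seed along a simple path and all tests on that path succeed. Summing over paths and averaging over lengths proves the lemma. ∎

Removing other seeds never decreases the value of a seed:

$$\mathrm{val}_g(a\mid A')\ge\mathrm{val}_g(a\mid A)\qquad(a\in A'\subseteq A).\tag{1}$$

Thus the best single seed achieves the ratio $k$. Any $k$ seeds achieve the ratio $n/k$, so one of these two choices achieves $\sqrt n$.

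## 4 Hardness of Approximation

### 4.1 Statement and Proof Idea

Call an integer-valued function $Q(n)$ *regular* if it is nondecreasing, is computable in time $n^{O(1)}$, and satisfies $Q(2n)\le2Q(n)$ for large $n$.

**Theorem 1.** *The following hold for acyclic instances with single outages.*

*(a) For every constant $C$, approximating $\mathrm{OPT}$ within $(\log n)^C$ is NP-hard.*

*(b) There is an absolute constant $c>0$ with the following property. Let $Q$ be regular, with $\log n\le Q(n)\le n^c$ for large $n$. Under randomized ETH, no bounded-error algorithm running in time $2^{O(Q(n))}$ achieves the ratio $n^{c\log\log Q(n)/\log Q(n)}$.*

Taking $Q=\lceil\log n\rceil$ gives the polynomial-time bound stated in the abstract.

The idea is to reduce from independent set. We use outages to force the influence of a vertex to pass through its neighbors, where any seed would replace it by influence with the wrong timing. The reverse walk must follow this route by chance, so long routes are too improbable to matter. We therefore start from a graph of small degree and substitute the construction into itself. The main issue is that every substituted copy with a valuable seed set must also block the walks that cross it.

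We start from the following consequence of the graph products of Alon et al. [2].

**Lemma 2.** *There are a constant $c_0>0$ and a polynomial-time algorithm that, given a 3-CNF formula on $M$ variables with $M$ large, either correctly rejects it or outputs a graph $H$ on $N$ vertices, a bound $\Delta\ge1$ on its degrees, and rationals $\alpha\le1$ and $\beta$ such that*

$$M\le N\le M^{1/c_0},\qquad \Delta,\ \frac1\beta\le\sqrt{\log N},\qquad\frac{\alpha}{2\beta}\ge(\log N)^{c_0}.$$

*The independence number of $H$ is at least $\alpha N$ if the formula is satisfiable, and at most $\beta N$ otherwise.*

*Proof.* The PCP theorem [6, 19] gives constants $0<\beta_0<\alpha_0$ and $\Delta_0$, and a reduction to graphs $H_0$ of maximum degree at most $\Delta_0$. The largest independent set has density at least $\alpha_0$ in the satisfiable case and at most $\beta_0$ otherwise. By taking copies, we may assume that $H_0$ has $N_0\ge M^2$ vertices.

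Let $\lambda=\min\{\beta_0/12,(\alpha_0-\beta_0)/5\}$. On the same vertices, construct an expander of constant degree $D_0$ whose nontrivial normalized eigenvalues have absolute value at most $\lambda$ [1]. It has $N'=N_0D_0^{r-1}$ walks with $r$ vertices. For a set of density $\mu>6\lambda$, the fraction of these walks that stay in the set lies between $(\mu-2\lambda)^r$ and $(\mu+2\lambda)^r$ [2, 13].

The vertices of $H$ are the walks that are independent in $H_0$. Two of them are adjacent if an edge of $H_0$ joins them, so the degrees are at most $r^2\Delta_0D_0^r$. Define $\alpha N=(\alpha_0-2\lambda)^rN'$ and $\beta N=(\beta_0+2\lambda)^rN'$. The union of an independent set of $H$ is independent in $H_0$, so the walk bounds give the two claims about the independence number.

If $N<(\alpha_0-2\lambda)^rN'$, reject the formula. Otherwise, the stated inequalities hold for $r=\lfloor c_1\log\log M\rfloor$, where $c_1>0$ is a small constant. ∎

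### 4.2 Construction

Let $H$ be given by Lemma 2, with vertices $1,\dots,N$. Note that $\beta\le1/2$. Set

$$K=\lceil2/\beta^3\rceil,\qquad\gamma=K/N,\qquad\kappa=\frac1{4\Delta K^2},\qquad p=\kappa^{\Delta+1}/N.$$

For large $N$, we have $\gamma<1$, $2(\Delta+1)\le N$, and

$$2\beta Np=2\beta\kappa^{\Delta+1}\ge2^{-O(\sqrt{\log N}\log\log N)}\ge1/N.\tag{2}$$

We define graphs $\Gamma_j$, each with an input $\mathrm{in}(\Gamma_j)$ and an output $\mathrm{out}(\Gamma_j)$. The graph $\Gamma_0$ is a single edge from input to output, with cap one and no outage.

For $j\ge1$, take copies $C_1,\dots,C_N$ of $\Gamma_{j-1}$, *junctions* $y_0=\mathrm{in}(\Gamma_j),y_1,\dots,y_N$, and a new output. Put $T=N^{4j-2}$, and add edges of two kinds.

*Routes.* For $v\in V(H)$, let $v_0=v$, and let $v_1<\dots<v_m$ be the neighbors of $v$ that are larger than $v$. The *route of $v$* consists of $m+1$ *links*, which are directed paths with new interior vertices. They lead from $\mathrm{out}(C_{v_i})$ to $\mathrm{in}(C_{v_{i+1}})$ for $0\le i<m$, and from $\mathrm{out}(C_{v_m})$ to $\mathrm{out}(\Gamma_j)$.

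- The first link has $vT$ edges, and every other link has two.
- In each link, the last edge has outage $[0,vT]$ and the next-to-last edge has outage $[(v+1)T,3NT]$. Other edges have none.
- The last edge of a link has cap $\kappa$ if it enters a copy, and cap $\kappa^{\Delta+1-m}/N$ otherwise. Other edges have cap one.

The product of the caps on each route is exactly $p$.

*Scan edges.* For each $v$, add $(y_{v-1},y_v)$ with cap $1-\gamma$, and $(\mathrm{out}(C_v),y_v)$ with cap $\gamma$. Also add the edges $(y_{v-1},\mathrm{in}(C_v))$ and $(y_N,\mathrm{out}(\Gamma_j))$, choosing their caps so that the caps entering their heads sum to one. These caps are at least $1-\Delta\kappa$ and $1-\kappa$, respectively. Every scan edge has outage $[0,3NT]$.

The graph $\Gamma_j$ is acyclic, and a reverse walk from its output always reaches its input. Let $B_j=N^{4j+1}$. By induction, $\Gamma_j$ has at most $T+(N+2)+N(NT+\Delta)\le B_j$ vertices, and all its outages end before time $B_j$.

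### 4.3 Proof of Theorem 1

A directed path *survives* if, for every $i$, its $i$-th edge does not have $i$ in its outage. The reward $g_0$ of the reversed path is one if the path survives, and zero otherwise.

**Lemma 3.** *Let $j\ge1$. A path in $\Gamma_j$ with at least one edge that ends at the output survives if and only if it does the following for some $v$. It starts in $C_v$ at a vertex other than $\mathrm{out}(C_v)$, survives up to $\mathrm{out}(C_v)$, and then follows the route of $v$, crossing the intermediate copies arbitrarily.*

*Proof.* Write $B=B_{j-1}=T/N$. Crossing a copy takes fewer than $B$ steps.

A path that begins with a scan edge fails at once. A path that begins with an edge of a link of route $v$ reaches the last edge of that link by time $vT$, and also fails. Hence a surviving path starts in some $C_v$ and reaches $\mathrm{out}(C_v)$ at a time in $[1,B)$. At that point scan edges and two-edge links fail, so it must take the first link of route $v$. It survives this link.

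While the path follows the route, its subsequent times lie strictly between $vT$ and $(v+1)T$, because $(\Delta+1)(B+2)<T$. At these times, no edge inside a copy or on route $v$ is in its outage. This proves sufficiency.

Suppose that the path leaves the route at $\mathrm{out}(C_u)$, where $u=v_i$ and $i\ge1$, at time $t$. Then $vT<t$ and $t+2<(v+1)T$, and there are four cases.

- A scan edge fails.
- A two-edge link of a route $v'>v$ fails on its last edge.
- A two-edge link of a route $v'<v$ fails on its first edge.
- The first link of route $u$ fails on its next-to-last edge, since $t+uT-1\in[(u+1)T,3NT]$. ∎

Fix a seed set. For a copy $C$ of $\Gamma_j$, run the reverse walk from $\mathrm{out}(C)$ to $\mathrm{in}(C)$. Let $\mathrm{blk}(C)$ be the probability that it meets a seed. Let $\mathrm{suc}(C)$ be the probability that it meets a seed, the first seed is not $\mathrm{out}(C)$, and the path from that seed to $\mathrm{out}(C)$ survives. For $j\ge1$, Lemma 3 and the Markov property give

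$$\mathrm{suc}(C)\le p\sum_{v=1}^N\mathrm{suc}(C_v)\prod_{u>v,\ uv\in E(H)}\big(1-\mathrm{blk}(C_u)\big).\tag{3}$$

Equality holds if all seeds of $C$ lie in the copies $C_v$.

**Lemma 4.** *Suppose that every independent set of $H$ has at most $\beta N$ vertices. Let $P_j=(2\beta Np)^j$. For every seed set and every copy $C$ of $\Gamma_j$, the number $x=\mathrm{suc}(C)/P_j$ satisfies*

$$x\le1\qquad\text{and}\qquad\mathrm{blk}(C)\ge(1-\beta)\min\{1,x/\beta\}.$$

*Proof.* For $j=0$, we have $x\in\{0,1\}$, and $x=1$ implies $\mathrm{blk}(C)=1$. For $j\ge1$, put $x_v=\mathrm{suc}(C_v)/P_{j-1}$ and $b_v=\mathrm{blk}(C_v)$.

Call $v$ *heavy* if $x_v\ge\beta$. By induction, a heavy vertex has $b_v\ge1-\beta$. The heavy vertices without a larger heavy neighbor form an independent set, and each contributes at most $P_{j-1}$ to the sum in (3). Every other vertex contributes at most $\beta P_{j-1}$. Hence $x\le1$.

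For the second claim, induction gives $b_v\ge x_v/2$, and (3) gives $\sum_vx_v\ge2\beta Nx$. Therefore $\sum_vb_v\ge\beta Nx$.

The walk first moves to $y_N$ with probability at least $1-\kappa$. From $y_v$, it enters $C_v$ and meets a seed there with probability $\gamma b_v$. It reaches $y_{v-1}$ without meeting a seed of $C_v$ with probability at least

$$1-\gamma b_v-\gamma(1-b_v)\Delta\kappa\ge(1-\gamma b_v)(1-\gamma\Delta\kappa).$$

Seeds outside the copies only increase $\mathrm{blk}(C)$. Consequently,

$$\mathrm{blk}(C)\ge(1-\kappa)(1-\gamma\Delta\kappa)^N\Big(1-\prod_v(1-\gamma b_v)\Big)\ge(1-\beta/2)\big(1-e^{-K\beta x}\big),$$

where we used $\kappa+K\Delta\kappa\le1/(2K)\le\beta/2$. The last factor is increasing and concave in $x$ and vanishes at zero. At $x=\beta$, it is at least $1-e^{-2/\beta}\ge1-\beta/2$. The claim follows. ∎

We now complete the proof. Let $L\ge1$ and $n\ge N^{7L}$. Extend $\Gamma_L$ to $n$ vertices by adding $W$ leaves. Each leaf has one incoming edge, from $\mathrm{out}(\Gamma_L)$, with cap one and outage $[0,1]$. By Lemma 1, a leaf that is not a seed is activated with probability $\mathrm{suc}(\Gamma_L)$. Set $k=\lceil\alpha N\rceil^L\le B_L$. By (2),

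$$WP_L\ge(N^{7L}-B_L)N^{-L}\ge2B_L.$$

If the formula is unsatisfiable, Lemma 4 gives $\mathrm{OPT}\le B_L+k+WP_L\le2WP_L$.

If it is satisfiable, take an independent set $I$ of size $\lceil\alpha N\rceil$. Seed the input of $\Gamma_0$, and recursively seed $\Gamma_j$ by repeating the seed set of $\Gamma_{j-1}$ in each $C_v$ with $v\in I$. This uses $k$ seeds in $\Gamma_L$. Equality in (3) gives $\mathrm{suc}(\Gamma_L)=(|I|p)^L$, so $\mathrm{OPT}\ge WP_L(\alpha/2\beta)^L$.

The two cases therefore differ by a factor of at least

$$\tfrac12(\log N)^{c_0L}.\tag{4}$$

For (a), take a constant $L>C/c_0$ and $n=N^{7L}$.

For (b), let $n$ be the largest power of two with $Q(n)\le\sqrt M$. Then $n\le2^{\sqrt M}$ and $Q(n)>\sqrt M/2$. If $c$ is small enough, then $n\ge Q(n)^{1/c}\ge N^7$. Take

$$L=\Big\lfloor\frac{\log n}{7\log N}\Big\rfloor\ge\frac{\log n}{14\log N}.$$

Since $\log N=\Theta(\log Q(n))$, the factor (4) is at least $n^{c'\log\log Q(n)/\log Q(n)}$ for an absolute constant $c'>0$. Choose $c<c'$. An algorithm as in (b), followed by a simulation estimate of the spread of its output, would decide satisfiability in time $2^{O(\sqrt M)}$. This contradicts randomized ETH. ∎

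## 5 Approximation Algorithms

### 5.1 Statement and Proof Idea

**Theorem 2.** *There are an absolute constant $C$ and a randomized algorithm for the model of Sect. 3.1 with the following property. Given an integer $1\le L\le\log n$, it runs in time $2^{O(Ln^{1/L}\log^3n)}$. With probability at least $1-1/n$, it returns at most $k$ seeds with spread at least $\mathrm{OPT}/(C\log n)^{3L+1}$.*

**Corollary 1.** *Fix $\epsilon>0$.*

*(a) The ratio $n^\epsilon$ is achievable in randomized time $2^{(\log n)^{O(1/\epsilon)}}$.*

*(b) Let $Q$ be regular with $2^{(\log n)^\epsilon}\le Q(n)\le n^c$ for large $n$. Under randomized ETH, the best ratio in randomized time $2^{O(Q(n))}$ is $n^{\Theta(\log\log n/\log Q(n))}$, with constants depending only on $\epsilon$.*

*Proof.* For (a), take $L=\lfloor\epsilon\log n/(5\log\log n)\rfloor$, assuming $\epsilon\le1$. For the upper bound in (b), take $L=\lceil2\log n/\log Q(n)\rceil$. The lower bound is Theorem 1(b), since $\log\log Q(n)\ge\epsilon\log\log n$. ∎

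For $Q=\lceil n^{1/L}\rceil$ with $L$ a sufficiently large constant, part (b) gives the ratio $(\log n)^{\Theta(L)}$.

The idea is to cover the unknown optimal seeds fractionally by *balls*, which are level sets of hitting probabilities. If small balls cover enough seeds, we solve the problem inside each ball and combine the solutions, losing a polylogarithmic factor. Otherwise, a few large balls describe a new set of candidates. This set retains almost all seeds, and the bound on the number of candidates met before the first seed is halved. The second case can occur only logarithmically often.

We use the parameters

$$b=\lceil n^{1/L}\rceil,\quad D=\lceil\log n\rceil,\quad\delta=n^{-5},\quad R=\lceil80\ln n\rceil,\quad\Lambda=72R(3+4\ln n),$$

together with $\eta_i=2^{i-D}$ and $\ell_i=8R/\eta_i$ for $0\le i\le D$.

Call $A$ *$(g,\tau)$-good* if $\mathrm{val}_g(a\mid A)\ge\tau$ for every $a\in A$. By (1), subsets of good sets are good. Let $g[U,\ell]$ be the reward that equals $g$ on walks with at most $\ell$ visits to $U$ before their last vertex, and is zero on other walks.

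### 5.2 Covering the Seeds by Balls

Fix $U\subseteq V$ and $\eta=\eta_i$. The *killed walk* is the reverse walk, terminated with probability $\eta$ whenever it leaves a vertex of $U$. For $v\in U$ and $A\subseteq U$, let $h(v,A)$ be the probability that the killed walk from $v$ visits $A$. Write $h(v,u)=h(v,\{u\})$. The *balls* of $(U,\eta)$ are the sets

$$S(u,\theta)=\{v\in U:h(v,u)\ge\theta\}\qquad(u\in U,\ 0<\theta\le1).$$

There are at most $n^2$ distinct balls, and they can be computed by solving linear systems.

A vector $\mu\in\mathbb R_+^U$ is *feasible* if $\sum_u\mu_uh(v,u)\le1$ for all $v\in U$. In particular, $\mu_u\le1$. It gives each ball the *weight*

$$\lambda(S)=\sum_u\mu_u\int_0^1\mathbf 1[S(u,\theta)=S]\,d\theta.$$

The balls containing $v$ have total weight $\sum_u\mu_uh(v,u)\le1$. The *load* of a walk is the total weight of the balls that it meets.

**Lemma 5.** *For every $A\subseteq U$, some feasible $\mu$ satisfies $\sum_u\mu_uh(v,u)=h(v,A)$ for all $v\in U$.*

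*Proof.* Almost surely, the killed walk visits $U$ only finitely often. For $u\in A$, let $\mu_u$ be the probability that the killed walk from $u$ makes its last visit to $A$ at $u$. Set $\mu_u=0$ elsewhere. By the strong Markov property, the walk from $v$ makes its last visit to $A$ at $u$ with probability $h(v,u)\mu_u$. Summing over $u$ proves the claim. ∎

The next lemma concerns the reverse walk without killing.

**Lemma 6.** *Each of the following statements holds with probability at least $1-\delta$.*

*(a) If $A,U'\subseteq U$ and $h(v,A)\ge1/8$ for all $v\in U'$, then the walk makes at most $4R/\eta$ visits to $U'$ before meeting $A$.*

*(b) If $\mu$ is feasible, then the first $\ell_i+1$ visits of the walk to $U$ have load at most $\Lambda$.*

*Proof.* In this proof, a *step* leads from one visit to $U$ to the next.

(a) Let $m=\lceil3/\eta\rceil\le4/\eta$. The probability of escaping $m$ chances of being killed is at most $e^{-3}<1/16$. Thus, from any vertex of $U'$, the walk meets $A$ within $m$ steps with probability at least $1/16$. The visits to $U'$ numbered $1,1+m,\dots,1+Rm$ are at least $m$ steps apart. The last of them therefore occurs before $A$ is met with probability at most $(15/16)^R\le\delta$.

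(b) Let $m=\lfloor1/(2\eta)\rfloor$, so that $(1-\eta)^m\ge1/2$. If the walk from $v\in U$ meets $S(u,\theta)$ within $m$ steps with probability $P$, then $h(v,u)\ge P\theta/2$. Hence the expected load of its first $m+1$ visits is at most

$$\sum_u\mu_u\int_0^1\min\Big\{1,\frac{2h(v,u)}\theta\Big\}d\theta\le\sum_u\mu_u\Big(\frac1n+2h(v,u)\ln n\Big)\le1+2\ln n.$$

Divide the visits into phases. A phase ends when it contains $m+1$ visits, when its load exceeds $2+4\ln n$, or when no visits remain. One vertex has load at most one, so each phase has load at most $3+4\ln n$.

Call a phase *complete* if its load is at most $2+4\ln n$, and count empty phases after the last visit as complete. By Markov's inequality, each phase is complete with probability at least $1/2$, conditional on the past. Any $18R$ complete phases either exhaust the visits or contain more than $9R/\eta\ge\ell_i+1$ of them. By the Chernoff bound, the first $72R$ phases include $18R$ complete ones except with probability $e^{-36R/8}\le\delta$. Their total load is at most $\Lambda$. ∎

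We next define the candidate sets that the algorithm enumerates. Let $s=\lceil25b\ln n\rceil$. Given $U_0\subseteq V$, put $\mathcal U_0=\{U_0\}$. For $i<D$, each $U\in\mathcal U_i$, and each list of $s$ sets that are empty or balls of $(U,\eta_i)$, place in $\mathcal U_{i+1}$ the set of vertices that lie in at least $s/(4b)$ members of the list. Then

$$|\mathcal U_i|\le(n^2+1)^{sD}=2^{O(b\log^3n)}.$$

When $|U_0|\le b^j$ with $j\ge1$, call a ball *small* if it has at most $b^{j-1}$ vertices, and *large* otherwise.

**Lemma 7.** *Let $|U_0|\le b^j$ with $j\ge1$, and let $A\subseteq U_0$ be $(g,\tau)$-good. There are $i\le D$, $U\in\mathcal U_i$, and a feasible $\mu$ for $(U,\eta_i)$ such that $A\cap U$ is $(g[U,\ell_i],\tau-\delta)$-good and*

$$\sum_{S\text{ small}}\lambda(S)\,|A\cap S|\ge\frac{|A|}{2(D+1)}.$$

*Proof.* We construct sets $U_i\in\mathcal U_i$ with two properties.

1. $|A\cap U_i|\ge(1-\frac i{D+1})|A|$.
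2. Except with probability $\delta$, every simple prefix of the reverse walk that avoids $A$ makes at most $\ell_i$ visits to $U_i$.

Both hold for $i=0$, since $\ell_0\ge n$. Property 2 and (1) imply that $A\cap U_i$ is $(g[U_i,\ell_i],\tau-\delta)$-good.

Given $U_i$, apply Lemma 5 to $A\cap U_i$. Every vertex of $A\cap U_i$ is then covered by balls of total weight one. If at least $|A|/(D+1)$ of these vertices receive weight at least $1/2$ from small balls, we are done. This necessarily happens when $i=D$, because $\eta_D=1$ makes every ball a singleton.

Otherwise, let $\varphi(v)\le h(v,A\cap U_i)$ be the total weight of the large balls containing $v$. Since $\sum_S\lambda(S)|S|\le|U_i|\le b^j$, the large balls have total weight at most $b$. Draw $s$ sets independently, taking each large ball $S$ with probability $\lambda(S)/b$ and the empty set otherwise. Let $U_{i+1}$ be the set defined by this list.

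The number of sampled sets containing $v$ is binomial with mean $s\varphi(v)/b$. By the Chernoff bounds, a vertex with $\varphi(v)>1/2$ is omitted with probability at most $e^{-s/(16b)}<1/n$. A vertex with $\varphi(v)<1/8$ is included with probability at most $e^{-s/(24b)}<1/n$. Fix a list for which neither error occurs at any vertex.

Fewer than $|A|/(D+1)$ seeds are lost, which gives property 1. Every $v\in U_{i+1}$ has $h(v,A\cap U_i)\ge1/8$. Lemma 6(a) therefore gives property 2, since $4R/\eta_i=\ell_{i+1}$. ∎

### 5.3 Recursive Seed Selection

*Algorithm Description.* Fix $\tau\ge1/(8n)$, and put $\tau_j=\tau/8^j$ and $\rho=32\Lambda(D+1)=O(\log^3n)$. For $j\le L$, we have $\tau_j\ge1/(8n^4)\ge2\delta$.

The procedure $\mathrm{Prune}(Y,g,j)$ estimates $\mathrm{val}_g(a\mid Y)$ within $\tau_j/2$ for each $a\in Y$, and keeps the vertices whose estimate is at least $3\tau_j/2$. Its output is $(g,\tau_j)$-good and contains every $a$ with $\mathrm{val}_g(a\mid Y)\ge2\tau_j$. By Hoeffding's inequality, polynomially many samples of lengths and of walks with at most $n$ vertices make its failure probability at most $e^{-n^2}$.

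---

**Algorithm 1.** $\mathrm{Select}(j,U_0,g)$, where $|U_0|\le b^j$.

1. If $j=0$, return $\mathrm{Prune}(U_0,g,0)$.
2. For every $0\le i\le D$ and every $U\in\mathcal U_i$, do the following.
   - (a) For each small ball $S$ of $(U,\eta_i)$, set $A_S\leftarrow\mathrm{Select}(j-1,S,g[U,\ell_i])$. Set $A_S\leftarrow\emptyset$ for large balls.
   - (b) By linear programming, find a feasible $\mu$ that maximizes $\sum_S\lambda(S)|A_S|$.
   - (c) Repeat $\lceil n^3\rho^j\rceil$ times: pick each ball $S$ independently with probability $\lambda(S)/(4\Lambda)$, let $Y$ be the union of the corresponding sets $A_S$, and record $\mathrm{Prune}(Y,g,j)$.
3. Return a largest recorded set.

---

*Theoretical Analysis.* We first bound the size of the output.

**Lemma 8.** *Suppose that all recursive calls satisfy this lemma and that all estimates are accurate. Then the output of $\mathrm{Select}(j,U_0,g)$ is $(g,\tau_j)$-good. Except with probability $e^{-n^2}$, its size is at least $|A|/\rho^j$ for every $(g,2\tau+j\delta)$-good set $A\subseteq U_0$.*

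*Proof.* The first claim and the case $j=0$ follow from the properties of Prune. Let $j\ge1$, and let $A$ be a largest good set as in the statement. We may assume that it is nonempty.

Consider the pair $(i,U)$ given by Lemma 7, and write $g'=g[U,\ell_i]$. Each $A\cap S$ is $(g',2\tau+(j-1)\delta)$-good, so $|A_S|\ge|A\cap S|/\rho^{j-1}$ for small $S$. Hence the solution found in Step 2(b) satisfies

$$\sum_S\lambda(S)|A_S|\ge\frac{|A|}{2(D+1)\rho^{j-1}}.\tag{5}$$

Fix a ball $S$ and $a\in A_S$, and condition on $S$ being picked. Let $F$ be the part of $\mathrm{val}_{g'}(a\mid A_S)$ contributed by prefixes of load at most $\Lambda$. A prefix with positive reward $g'$ makes at most $\ell_i+1$ visits to $U$. Lemma 6(b) therefore gives $F\ge\tau_{j-1}-\delta\ge4\tau_j$.

Each prefix counted in $F$ meets another picked ball with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, the prefixes that meet no other picked ball contribute at least $F/2$. In that event, $\mathrm{val}_g(a\mid Y)\ge2\tau_j$, so Prune keeps $a$. Moreover, $a$ lies in no other picked ball, so it is counted only once.

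By (5), the expected number of vertices counted in this way is at least

$$\frac1{8\Lambda}\sum_S\lambda(S)|A_S|\ge\frac{2|A|}{\rho^j}.$$

This number never exceeds $n$, so it reaches $|A|/\rho^j$ with probability at least $1/(n\rho^j)$. All repetitions fail with probability at most $e^{-n^2}$. ∎

*Proof of Theorem 2.* For each $\tau$ with $4\tau\in\{1,1/2,\dots,2^{-D}\}$, run $\mathrm{Select}(L,V,g_0)$. If the result has more than $k$ vertices, keep any $k$ of them, and call the resulting set $A_\tau$. Return the set that maximizes $\tau|A_\tau|$.

Each call makes $2^{O(b\log^3n)}$ recursive calls, and the recursion has depth $L$. The total time is thus $2^{O(Lb\log^3n)}$. Since $Lb=O(n)$, a union bound shows that all estimates and all applications of Lemma 8 succeed with probability at least $1-1/n$.

Let $A^*$ be optimal. Every seed of $A^*$ has value between $1/n$ and $1$, because the walk may start at that seed. Group the seeds according to the interval $[4\tau,8\tau)$ that contains their value. By Lemma 1, some group $A$ satisfies

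$$8n\tau|A|\ge\mathrm{OPT}/(D+1).$$

This group is $(g_0,2\tau+L\delta)$-good and has at most $k$ vertices. Lemma 8 gives $|A_\tau|\ge|A|/\rho^L$.

Every computed set $A_{\tau'}$ is $(g_0,\tau'/8^L)$-good, so its spread is at least $n\tau'|A_{\tau'}|/8^L$. The returned set therefore has spread at least

$$\frac{n\tau|A|}{(8\rho)^L}\ge\frac{\mathrm{OPT}}{8(D+1)(8\rho)^L}\ge\frac{\mathrm{OPT}}{(C\log n)^{3L+1}}.\qquad∎$$

## 6 Conclusions

We showed that the constant-factor guarantee for the TV-LT model does not extend to recurring influence unless P = NP, even if each edge has only one outage. The problem nevertheless admits every fixed polynomial ratio in randomized quasi-polynomial time, which separates it from the TV-IC problem unless NP has such algorithms. Under randomized ETH, the two bounds determine the best ratio up to a constant in the exponent for the subexponential running times of Corollary 1(b).

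The polynomial-time ratio remains open. Under randomized ETH, it lies between $n^{\Omega(\log\log\log n/\log\log n)}$ and $O(\sqrt n)$. Our algorithm is not intended for practical use, and it would be interesting to know whether its enumeration of candidate sets can be avoided.
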